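# Iterated Convex Liftings and the Size of Inverse Parametric Linear/Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Every continuous piecewise affine function on a polytopic partition is known to solve a parametric linear program with one auxiliary variable. This program can, however, have very many constraints. The present paper bounds variables and constraints together, by means of *iterated convex liftings*. Suppose that the regions lie in $\mathbb R^d$, can be cut into $N$ simplices and have condition number $\Phi$. We construct a linear program and a strictly convex quadratic program with $(d+1)^{O(1)}(1+\log\Phi/\log N)$ auxiliary variables and, for fixed input and output dimensions, $O(N\log^{d+1}\Phi)$ constraints. In fixed dimensions and for $\Phi$ polynomial in $N$, a bounded number of variables and a nearly linear number of constraints therefore suffice. In this regime the number of constraints is optimal up to the logarithmic factor, whereas a linear program with one auxiliary variable can need $\Omega(N^{(d-2)/2})$ constraints. The upper bounds carry over to linear optimal control.

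**Keywords** Convex liftings · Parametric programming · Inverse optimality · Piecewise affine functions · Complexity

## 1 Introduction

Parametric linear and quadratic programs have piecewise affine (PWA) solutions, a fact on which explicit model predictive control is based [1]. The inverse problem starts from a continuous PWA function and asks for a program which has it as optimal solution. Such a program is a useful description of a controller only if it has few variables and few constraints.

Baes, Diehl and Necoara [2] proved that continuous feedback laws solve parametric convex programs. Hempel, Goulart and Lygeros [3] treated PWA laws by writing them as differences of convex functions. The closest work to ours is that of Nguyen, Olaru, Rodriguez-Ayerbe, Hovd and Necoara [4], who showed by convex lifting that one auxiliary scalar variable suffices. If the partition is not liftable, their method refines it by a hyperplane arrangement, which can turn $N$ simplices in $\mathbb R^d$ into order $N^d$ regions. Simplifications are proposed in [5, 6], and [5] describes the minimal complexity of the inverse formulation as open. The related question for differences of convex functions is studied in [7].

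At the other extreme, a continuous PWA function has a ReLU network of size quadratic in its number of regions [8], and networks can be translated into linear programs [9]. This route gives polynomially many constraints, but it spends a variable on every neuron.

We obtain few variables and few constraints at once. The contributions are: 1) a generalization of convex liftings which yields linear and strictly convex quadratic programs, and contains the one-variable theorem of [4]; 2) a construction of such liftings for every polytopic partition, with bounds in terms of its size and condition number; 3) two lower bounds which limit further improvement.

The main consequence reads as follows: *in fixed dimensions, if the regions can be cut into $N$ simplices and their condition number is polynomial in $N$, then the function solves a parametric linear program with $O(1)$ auxiliary variables and $O(N\log^{d+1}N)$ constraints.* For linear programs, at least $d-3$ auxiliary variables are necessary for such a bound.

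Several ingredients are classical. Replacing a real vector by a short sequence of discrete vectors with the same signs goes back to Meyer auf der Heide [10] and to Frank and Tardos [11]. Digit extraction, and the use of shifted copies to repair its failures, come from the theory of neural networks [12, 13]. Linearized polynomial tests [14] and covers of polytopes by ellipsoids [15] are standard in geometric searching.

## 2 Notation and Definitions

The parameter $x$ has dimension $d\ge1$ and the output has dimension $m$. We put $n=d+1$ and $\bar x=[1\ x^T]^T\in\mathbb R^n$. The norm $\|\cdot\|$ is Euclidean and logarithms are binary. In Section 4, all implied constants are absolute.

**Definition 2.1** A *polytopic partition* of a polytope $\mathcal X\subset\mathbb R^d$ is a finite family $\{\mathcal X_i\}_{i\in\mathcal I}$ of full dimensional polytopes, the *regions*, with disjoint interiors and union $\mathcal X$. A function $f:\mathcal X\to\mathbb R^m$ is *continuous PWA* on it if $f(x)=F_i\bar x$ on each closed region $\mathcal X_i$, for some $F_i\in\mathbb R^{m\times n}$.

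The regions need not meet face to face. Write the facet inequalities of $\mathcal X_i$ as $h^T\bar x\ge0$ with $\|h\|=1$. The inequalities $h^Tp\geq 0$ then describe the cone $\mathcal K_i=\{t\bar x:t\ge0,\ x\in\mathcal X_i\}$, and
$$F_ip=F_jp\quad\text{for all }p\in\mathcal K_i\cap\mathcal K_j.\tag{1}$$
Let $\mathcal H$ consist of these vectors $h$, for all regions, together with $h_\infty=[1\ 0\cdots0]^T$.

**Definition 2.2** Let $N\geq 2$ be an integer and let $\Phi\ge2$. The partition has *size at most $N$* if its regions can be triangulated, each separately, with at most $N$ simplices in total. It has *condition number at most $\Phi$* if the distance from any $h\in\mathcal H$ to the span of any subset of $\mathcal H$ is either zero or at least $1/\Phi$.

Every partition admits such $N$ and $\Phi$. Note that $|\mathcal I|\le N$ and $|\mathcal H|\le nN+1$.

**Proposition 2.1** *One has $\|\bar x\|\le\Phi$ on $\mathcal X$. If the regions are given by inequalities with integer coefficients of absolute value at most $B$, one can take $\Phi=(\sqrt nB)^n$.*

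Proof: For a vertex $v$ of a region, $\bar v^\perp$ is spanned by elements of $\mathcal H$, and its distance from $h_\infty$ is $1/\|\bar v\|$. The first claim follows by convexity.

For independent integer vectors $g_1,\dots,g_e,g$, the Gram determinant is at least one. By Hadamard's inequality, the distance from $g/\|g\|$ to the span of the $g_j$ is thus at least $(\|g\|\prod_j\|g_j\|)^{-1}$. This gives the second claim. □

**Definition 2.3** An *iterated convex lifting* is a sequence of functions
$$z_j^*(x)=\max_a\ \lambda_{j,a}\big(\bar x,z_1^*(x),\dots,z_{j-1}^*(x)\big),\qquad j=1,\dots,k,$$
with finitely many linear forms $\lambda_{j,a}$. The functions $z_j^*$ are its *components* and the forms are its *terms*. A *signal* is any linear form in $(\bar x,z^*(x))$.

Every signal is a continuous PWA function of $x$.

**Definition 2.4** Signals $\pi_1,\dots,\pi_J$, with labels $i(1),\dots,i(J)\in\mathcal I$, are *certificates* for $f$ if, for every $x\in\mathcal X$:

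1. all $\pi_b(x)$ are nonnegative and at least one is zero;
2. $\pi_b(x)=0$ implies $f(x)=F_{i(b)}\bar x$.

## 3 Problem Statement

We consider parametric programs
$$\min_{u\in\mathbb R^m,\ z\in\mathbb R^k}\ \mathcal J(x,z,u)\quad\text{s.t.}\quad H_xx+H_zz+H_uu\le W,\tag{2}$$
where $\mathcal J$ is linear or convex quadratic. The entries of $z$ are the *auxiliary variables*, and $M$ denotes the number of scalar constraints.

**Definition 3.1** Program (2) *recovers* $f$ if, for every $x\in\mathcal X$, an optimal solution exists and every optimal solution satisfies $u=f(x)$.

**Problem statement:** Given a continuous PWA function on a partition of size at most $N$ and condition number at most $\Phi$, find a program (2) which recovers it, with both $k$ and $M$ small.

## 4 Construction of Iterated Convex Liftings

### 4.1 Existing Results

A *convex lifting* in the sense of [4] is a function $\ell=\max_{i\in\mathcal I}\ell_i$, with affine $\ell_i$, such that $\ell=\ell_i$ exactly on $\mathcal X_i$. It is an iterated lifting with one component, and the signals $\ell-\ell_i$ are certificates. Every polytopic partition has a refinement which admits such a lifting [4, Theorem 4.2].

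We use two further elementary facts. The second is the Faddeev–LeVerrier recursion; see [16].

**Lemma 4.1** *Let $\beta\ge0$ and $g$ be continuous PWA scalar functions on $\mathcal X$, with $g\le0$ wherever $\beta=0$. Then $g\le K\beta$ for some $K>0$.*

Proof: Take a partition on whose regions both functions are affine, and choose $K$ so that the inequality holds at its finitely many vertices. □

**Lemma 4.2** *Let $g_1,\dots,g_e\in\mathbb R^n$ and $G=\sum_jg_jg_j^T$, where $0\le e\le n$. Put $B_0=I$, $\kappa_0=1$ and*
$$\kappa_j=\tfrac1j\operatorname{tr}(GB_{j-1}),\qquad B_j=\kappa_jI-GB_{j-1}.\tag{3}$$
*If the $g_j$ are independent, then $\kappa_e>0$ and $B_e/\kappa_e$ is the orthogonal projector onto $\{g_1,\dots,g_e\}^\perp$. Otherwise $\kappa_e=0$ and $B_e=0$.*

Proof: Diagonalize $G$. By induction, $\kappa_j$ is the $j$th elementary symmetric function of the eigenvalues, and $B_j$ is diagonal, its $a$th entry being the same function with the $a$th eigenvalue omitted. The matrix $G$ has exactly $e$ positive eigenvalues in the first case, and fewer in the second. □

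### 4.2 Reduction to Finitely Many Points

We first show that the affine piece valid at $x$ can be recognized from at most $n$ points taken from a fixed finite set. Put
$$\delta_e=(3\Phi)^{e-n-1},\qquad \eta=\frac{\delta_0}{2n},\qquad \rho=\frac{\eta^n}{n\Phi},\qquad T=\Big\lceil\frac{\log(4n/\delta_0)}{\log N}\Big\rceil,\qquad Q=N^T .$$
Let $\Lambda$ be the set of numbers $\rho(1+1/n)^j$, $j=0,1,\dots$, which do not exceed $2n+1$. Then
$$T=O(1+n\log\Phi/\log N),\qquad |\Lambda|=O(n^3\log\Phi).\tag{4}$$

Fix triangulations as in Definition 2.2. For a simplex with vertices $v_1,\dots,v_n$, define linear forms $\mu_a$ by $p=\sum_a\mu_a(p)\bar v_a$. To this simplex and to each $c\in\Lambda^n$ we attach the *test*
$$1-\sum_{a=1}^n\Big(\frac{\mu_a(p)+\rho}{c_a}-1\Big)^2>0.\tag{5}$$
The test *belongs* to the region containing the simplex. There are at most $N|\Lambda|^n$ tests. We fix an ordering of the tests and an ordering of $\mathcal H$.

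Finally, let $S$ be a positive integer, chosen in Subsection 4.3, and put $\varepsilon=1/(SQ)$. A *shift* is a vector $s\in\{0,\dots,S-1\}^n$.

---

**Algorithm 1** Discrete description of a parameter

*Input:* $x\in\mathcal X$ and a shift $s$.
*Output:* A point $p_q$ and an index $i_q$ for each executed round $q$.

For $q=1,\dots,n$:

1. Let $\Pi_{q-1}$ be the orthogonal projector onto $\{r_1,\dots,r_{q-1}\}^\perp$. If $\Pi_{q-1}\bar x=0$, stop. Otherwise round $q$ is *executed*, with $\xi=\Pi_{q-1}\bar x/\|\Pi_{q-1}\bar x\|_\infty$.
2. *Rounding.* For each coordinate $a$, compute the first $T$ digits in base $N$ of $\zeta_a=(\xi_a+1)/4+s_q\varepsilon\in[0,1)$. Put $w_a=4\lfloor Q\zeta_a\rfloor/Q-1$.
3. *Snapping.* Start with $e=0$ and $w^{(0)}=w$. While some $h\in\mathcal H$ satisfies $0<|h^Tw^{(e)}|<2\delta_e$, let $h_{e+1}$ be the last such $h$, let $w^{(e+1)}$ be the projection of $w$ onto $\{h_1,\dots,h_{e+1}\}^\perp$, and increase $e$ by one.
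4. Put $r_q=w^{(e)}$ and $p_q=\sum_{j=1}^q\eta^{j-1}r_j$.
5. *Location.* Let $\mathcal X_{i_q}$ be the region of the last test passed by $p_q$.

---

**Proposition 4.1** *Algorithm 1 is well defined, and each snapping loop ends with $e\le n-1$. For $i\in\mathcal I$, the condition*
$$F_ip_q=F_{i_q}p_q\quad\text{for every executed round }q\tag{6}$$
*holds whenever $x\in\mathcal X_i$, and it implies $f(x)=F_i\bar x$.*

Proof: *Snapping.* Rounding gives $\|w-\xi\|\le4\sqrt n/Q\le\delta_0$. Since $h_{e+1}^Tw^{(e)}\ne0$, the vector $h_{e+1}$ is outside the span of $h_1,\dots,h_e$, hence at distance at least $1/\Phi$ from it. Therefore
$$\|w^{(e+1)}-w^{(e)}\|\le\Phi\,|h_{e+1}^Tw^{(e)}|\le2\Phi\delta_e ,$$
and $\|w^{(e)}-\xi\|\le\delta_e$ by induction. The value $e=n$ cannot be reached, because then $w^{(n)}=0$, while $\|\xi\|\ge1$ and $\delta_n\le1/6$.

When the loop ends, every $h\in\mathcal H$ with $h^Tr_q\ne0$ satisfies $|h^Tr_q|\ge2\delta_e\ge2\delta_0$. For such $h$, the number $h^T\xi$ is nonzero and has the same sign as $h^Tr_q$.

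Moreover, $\|r_q-\xi\|\le1/6$ and $\xi$ is orthogonal to $r_1,\dots,r_{q-1}$. Hence $\|r_q\|\le n$ and the $r_q$ are independent. At termination their span contains $\bar x$, and the $p_q$ have the same span.

*Signs.* Let $h\in\mathcal H$ with $h^Tp_q\ne0$, and let $j$ be the first index with $h^Tr_j\ne0$. Then $h^T\Pi_{j-1}\bar x=h^T\bar x$, so $h^Tr_j$ has the sign of $h^T\bar x$. The $j$th summand of $h^Tp_q$ has absolute value at least $2\delta_0\eta^{j-1}$. The later summands contribute at most $2n\eta^j=\delta_0\eta^{j-1}$. Thus
$$h^Tp_q\neq0\ \Longrightarrow\ |h^Tp_q|\ge\eta^n\ \text{ and }\ \operatorname{sign}h^Tp_q=\operatorname{sign}h^T\bar x.\tag{7}$$
In particular, $x\in\mathcal X_i$ implies $p_q\in\mathcal K_i$.

*Location.* It follows that $p_q$ lies in the cone over some simplex. For this simplex the numbers $\mu_a(p_q)$ are nonnegative, and their sum is $h_\infty^Tp_q\le\|p_q\|\le2n$. Choose $c_a\in\Lambda$ with $c_a\le\mu_a(p_q)+\rho<(1+1/n)c_a$. The sum in (5) is then below $1/n$, so some test is passed.

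Conversely, a passed test gives $\mu_a(p_q)>-\rho$ for all $a$. Let $h$ define a facet of the region to which this test belongs. Proposition 2.1 gives $0\le h^T\bar v_a\le\Phi$, whence $h^Tp_q>-n\rho\Phi=-\eta^n$. By (7), $h^Tp_q\ge0$. Thus $p_q\in\mathcal K_{i_q}$.

*Conclusion.* If $x\in\mathcal X_i$, then (6) follows from (1). Now let $i$ satisfy (6), and pick $j$ with $x\in\mathcal X_j$. As $j$ satisfies (6) too, $F_i-F_j$ vanishes on all $p_q$, hence on $\bar x$. □

### 4.3 Choice of the Shifts

Digits are discontinuous functions of $x$, so signals can reproduce them only away from their jumps. Call $s$ *admissible* for $x$ if, in every executed round, the fractional part of $N^j\zeta_a$ is at most $1-\varepsilon$ for all $a$ and all $j=1,\dots,T$.

**Proposition 4.2** *For $S$ large enough, there are $n^2$ shifts such that every $x\in\mathcal X$ has an admissible one among them.*

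Proof: Fix $x$ and $s_1,\dots,s_{q-1}$, which determine $\xi$ in round $q$. A violation in coordinate $a$ implies $Q\zeta_a\in(-1/S,0)+\mathbb Z$. Since $Q\zeta_a$ is a constant plus $s_q/S$, this happens for at most one value of $s_q$. A uniformly random shift is therefore inadmissible for $x$ with probability at most $n^2/S$.

Next fix $s$. The digits of the earlier rounds determine $\Pi_{q-1}$, and they have at most $Q^{n^2}$ possible values. Given $\Pi_{q-1}$, the digits and the admissibility of round $q$ are decided by comparing each $\xi_a$ with at most $(T+1)Q$ thresholds. Once a coordinate of $\Pi_{q-1}\bar x$ of largest absolute value and its sign are known, these are sign tests of affine functions of $x$. Finding that coordinate and checking the stopping rule are such tests as well.

Hence the admissibility of $s$ is decided by the signs of at most $K$ affine functions, with $K$ independent of $s$ and $S$. All shifts together involve at most $KS^n$ affine functions, which have at most $(2KS^n+1)^d$ sign vectors on $\mathbb R^d$.

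Choose $n^2$ shifts independently at random. The probability that all of them are inadmissible for some $x$ is at most
$$(2KS^n+1)^d\,(n^2/S)^{n^2}.$$
This tends to zero as $S\to\infty$, because $nd<n^2$. □

### 4.4 Construction of the Lifting

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Every continuous PWA function on a partition of size at most $N$ and condition number at most $\Phi$ has an iterated convex lifting with at most $n^C(1+\log\Phi/\log N)$ components, at most $N(Cn^3\log\Phi)^n$ terms and at most $n^2N$ certificates.*

Proof: We fix a shift $s$ and simulate Algorithm 1 by signals.

Call a number *discrete* if it is determined by the digits computed so far. A discrete number has finitely many possible values. The index $i_q$ and the entries of $w$, $h_e$, $r_q$, $p_q$ and $\Pi_q$ are discrete.

Round $q$ will start from a vector of signals $x_q$, equal to $\Pi_{q-1}\bar x$ times a positive discrete number, with $x_1=\bar x$. One component gives $t_q=\|x_q\|_\infty$, so that $x_q=t_q\xi$. A discrete integer $a$ is *stored* in round $q$ if $t_qa$ and $t_qa^2$ are signals.

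In Steps 1–3, the values of the signals are described only at points $x$ where round $q$ is executed and admissibility has not yet been violated. Step 4 treats the other points.

*Step 1: three operations.*

*Lookup.* Let $y$ be a signal and let $\varphi:\mathbb R\to\mathbb R$ be continuous PWA with $A$ pieces. Separating its convex and concave kinks writes $\varphi$ as a difference of two maxima of at most $A$ affine functions each. Hence two components, of at most $A$ terms each, make $t_q\varphi(y/t_q)$ a signal.

*Multiplication.* Let $a\in\{0,\dots,A\}$ be stored in a round $q'\le q$, and let $\alpha_0,\dots,\alpha_A$ be constants. Let $y$ be a signal which equals a combination of $t_q$ and the entries of $x_q$ with discrete coefficients. Since $x_q$ is a discrete matrix times $x_{q'}$, the ratio $|y|/t_{q'}$ is bounded. For a large constant $K$ we thus have
$$\alpha_ay=\max_{0\le b\le A}\big(\alpha_by-K\,t_{q'}(a-b)^2\big).\tag{8}$$
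Each $t_{q'}(a-b)^2$ is a signal, so (8) is one component with $A+1$ terms.

*Search.* Let $t_q\tau_1,\dots,t_q\tau_A$ be signals, where the $\tau_b$ are discrete. Let $b^*$ be the largest $b$ with $\tau_b>0$, or $0$ if there is none. Choose $K\ge2$ so that all possible positive values of the $\tau_b$ lie in $[1/K,K]$, and form the component
$$y=\max\{0,\ K^3t_q\tau_1,\ K^6t_q\tau_2,\ \dots,\ K^{3A}t_q\tau_A\}.$$
Then $y=0$ if $b^*=0$, and $y/t_q\in[K^{3b^*-1},K^{3b^*+1}]$ otherwise. These intervals are disjoint, so two lookups store any prescribed integer function of $b^*$. A search uses five components with $O(A)$ terms.

*Step 2: arithmetic.* Say that a discrete number $\alpha$ has *cost* at most $c$ if, for every $y$ allowed in (8), the signal $\alpha y$ can be produced by $c$ multiplications and by linear combinations. Any function of one stored integer has cost at most one. The cost of a sum or a product is at most the sum of the costs.

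The recursion (3) is linear in $B_{j-1}$, so it can be run on the matrices $yB_j$. If the entries of the $g_j$ have cost at most $c$, then $\kappa_e$ and the entries of $B_e$ therefore have cost $n^{O(1)}c$.

Suppose that the entries of a discrete vector $v\in\mathbb R^{n+1}$ have cost at most $c$. Then $n^{O(1)}c$ multiplications produce $t_q$ times each monomial in $v$ of degree at most four. After this, $t_qP(v)$ is a signal for *every* polynomial $P$ of degree at most four with constant coefficients. This is why the number of components does not grow with the number of tests.

*Step 3: one round.*

*Rounding.* Let $\varphi$ be the continuous staircase which equals $b$ on $[b,b+1-\varepsilon]$ and rises linearly to $b+1$ on $[b+1-\varepsilon,b+1]$, for $b=0,\dots,N-1$. Start from the signal $y=t_q\zeta_a$. A lookup gives $t_q\varphi(Ny/t_q)$, which is $t_q$ times the first digit. A second lookup stores this digit. Replace $y$ by $Ny-t_q\varphi(Ny/t_q)$ and repeat. This stores all $nT$ digits, and the entries of $w$ have cost at most $T$.

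*Snapping.* For $e=0,\dots,n-1$, let $(B^{(e)},\kappa^{(e)})$ be the output of Lemma 4.2 for $h_1,\dots,h_e$, and put $v^{(e)}=B^{(e)}w$. Search over $h\in\mathcal H$ with
$$\tau_h=(h^Tv^{(e)})^2\Big((2\delta_e\kappa^{(e)})^2-(h^Tv^{(e)})^2\Big).$$
This stores the position of $h_{e+1}$ in $\mathcal H$; we set $h_{e+1}=0$ if the search returns $0$.

While the loop of Algorithm 1 runs, $v^{(e)}=\kappa^{(e)}w^{(e)}$ with $\kappa^{(e)}>0$, so $\tau_h>0$ is exactly its condition. For larger $e$, Lemma 4.2 gives $v^{(e)}=0$ and $\kappa^{(e)}=0$. Let $\chi_e$ be $1$ if $h_{e+1}=0$, and $0$ otherwise. Then
$$\sum_{e=0}^{n-1}\chi_e\,(v^{(e)},\kappa^{(e)})=\nu_q\,(r_q,1)\quad\text{with }\nu_q>0,$$
and the entries of this vector have cost $n^{O(1)}T$. They are expressed through the integers stored in round $q$ alone, so costs do not compound from round to round.

*Location.* Put $\sigma_q=\nu_1\cdots\nu_q$. The entries of $\sigma_q(p_q,1)$ have cost $n^{O(1)}T$. After multiplication by $\sigma_q^2$, each test (5) is a quadratic form in this vector. One search therefore stores $i_q$.

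*Comparison.* The vectors $(F_i-F_{i_q})p_q$ have finitely many possible values, over all $i$ and $q$. Choose $\theta\in\mathbb R^m$ orthogonal to none of the nonzero ones. Applying Step 2 to $\sigma_q(p_q,\theta^TF_{i_q}p_q)$ makes
$$\omega_{q,i}=t_q\sigma_q^2\big(\theta^T(F_i-F_{i_q})p_q\big)^2$$
a signal for all $i\in\mathcal I$ at once.

*Update.* Apply Lemma 4.2 to $\nu_1r_1,\dots,\nu_qr_q$. It gives a positive discrete multiple of $\Pi_q$ whose entries have cost $n^{O(1)}T$. Multiplying $x_q$ by this matrix gives $x_{q+1}$.

*Step 4: the remaining points.* Suppose that $s$ is admissible and that the algorithm stops at round $q$. Then $x_q=0$ and $t_q=0$. Lookups and searches applied to zero signals return zero, and so does (8) when $y=0$. Hence all signals of round $q$ and of later rounds vanish.

To detect inadmissibility, apply to each staircase output a lookup with $\psi=\operatorname{dist}(\cdot,\{0,\dots,N-1\})$. Take absolute values, at one component each, and let $\beta_s$ be their sum. Then $\beta_s\ge0$ on all of $\mathcal X$, and $\beta_s(x)=0$ if $s$ is admissible for $x$.

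If $s$ is not admissible, consider the first violation. All earlier signals are correct, $t_q>0$, and the staircase takes a non-integer value. Hence $\beta_s(x)>0$.

*Step 5: certificates.* Put $\Omega_{s,i}=\sum_q\omega_{q,i}$. Wherever $\beta_s=0$, this signal is nonnegative and vanishes exactly when (6) holds. Lemma 4.1 gives $K$ with $-\Omega_{s,i}\le K\beta_s$ on $\mathcal X$. Define
$$\pi_{s,i}=\Omega_{s,i}+(K+1)\beta_s\ \ge\ \beta_s\ \ge\ 0.$$
If $\pi_{s,i}(x)=0$, then $\beta_s(x)=0$ and (6) holds, so $f(x)=F_i\bar x$ by Proposition 4.1. If $s$ is admissible for $x\in\mathcal X_i$, then $\pi_{s,i}(x)=0$. Concatenating the liftings for the $n^2$ shifts of Proposition 4.2 therefore gives at most $n^2N$ certificates.

There are $n^3$ simulated rounds, each with $n^{O(1)}T$ components. In each round, the five components of the location search have $O(N|\Lambda|^n)$ terms. Every other component has $O(nN)$ terms. The stated bounds follow from (4), since $n^{O(1)}\le2^{O(n)}$. □

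## 5 Solution to Inverse Parametric Linear/Quadratic Programming Problems

The next theorem turns a lifting into a program. Its quadratic version uses exact regularization, as in Mangasarian and Meyer [17].

**Theorem 5.1** *Suppose that $f$ has an iterated convex lifting with $k$ components, $M_0$ terms and $J$ certificates. Then there are $M_0+2mJ$ linear constraints, a vector $c\in\mathbb R^k$ and a number $\gamma>0$ such that, for every $x\in\mathcal X$, the point $(u,z)=(f(x),z^*(x))$ is the unique constrained minimizer of each of the costs*
$$c^Tz\qquad\text{and}\qquad\tfrac12\|u\|^2+\tfrac12\|z\|^2+\gamma\,c^Tz .$$

Proof: By Lemma 4.1, the certificates can be scaled so that $\|f(x)-F_{i(b)}\bar x\|_\infty\le\pi_b(x)$ on $\mathcal X$. Write $\pi_b(\bar x,z)$ for the underlying linear forms, and impose
$$z_j\ge\lambda_{j,a}(\bar x,z_1,\dots,z_{j-1})\ \ \forall j,a,\qquad \|u-F_{i(b)}\bar x\|_\infty\le\pi_b(\bar x,z)\ \ \forall b.\tag{9}$$
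The point $v^*=(f(x),z^*(x))$ is feasible. Let $K$ bound the absolute values of the coefficients of all the forms $\lambda_{j,a}$ and $\pi_b$.

For a feasible $v=(u,z)$, put $\Delta=z-z^*(x)$ and $E_j=|\Delta_1|+\dots+|\Delta_j|$. The term attaining the maximum in $z_j^*(x)$ shows that $\Delta_j\ge-KE_{j-1}$. Hence $|\Delta_j|\le\Delta_j+2KE_{j-1}$, that is,
$$E_j\le(1+2K)E_{j-1}+\Delta_j .$$
With $c_j=(1+2K)^{k-j}$, this gives $\|\Delta\|_1\le c^T\Delta$. A certificate vanishing at $x$ gives $\|u-f(x)\|_\infty\le K\|\Delta\|_1$. Consequently
$$\|v-v^*\|_1\le(1+mK)\,c^T\Delta,$$
which proves the claim for the linear cost.

For the quadratic cost, use
$$\tfrac12\|v\|^2-\tfrac12\|v^*\|^2\ge\tfrac12\|v-v^*\|^2-\|v^*\|_\infty\|v-v^*\|_1$$
and take $\gamma>(1+mK)\max_{x\in\mathcal X}\|v^*\|_\infty$. □

Applied to the convex lifting of a refinement, Theorem 5.1 gives back the one-variable theorem of [4], with a strictly convex quadratic cost in place of the semidefinite one used there. Applied to the lifting of Section 4, it gives our main result.

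**Theorem 5.2** (Complexity) *There is an absolute constant $C$ with the following property. Let $f:\mathcal X\to\mathbb R^m$ be continuous PWA on a polytopic partition in $\mathbb R^d$ of size at most $N$ and condition number at most $\Phi$. Then $f$ is recovered by a linear program and by a strictly convex quadratic program, each with a unique optimal solution, such that*
$$k\le(d+1)^C\Big(1+\frac{\log\Phi}{\log N}\Big),\qquad M\le N\Big(2m(d+1)^2+\big(C(d+1)^3\log\Phi\big)^{d+1}\Big).$$

Proof: Combine Theorems 4.1 and 5.1. □

**Corollary 5.1** *Fix $d$, $m$ and $\alpha\geq 1$. Suppose that $\Phi\le N^\alpha$, or that the regions are given by integer inequalities with coefficients at most $N^\alpha$ in absolute value. Then $f$ is recovered with $\alpha(d+1)^{O(1)}$ auxiliary variables and $O(N\log^{d+1}N)$ constraints.*

Proof: Use Theorem 5.2 and, in the second case, Proposition 2.1. □

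*Remark 5.1* The gains $F_i$ are arbitrary real matrices, and the bound on $k$ does not involve $m$. The size $N$ is proportional to the number of regions when $d$ and the number of facets per region are bounded. Otherwise it can be much larger.

*Remark 5.2* The bounds count variables and constraints only. The exponent $C$ has not been optimized, and the coefficients in (9) can be very large. We make no claim about numerical conditioning or about the offline effort of the construction.

## 6 Applications to Linear Optimal Control

Consider a system $x_{j+1}=Ax_j+Bu_j$ with $d$ states and $m$ inputs. As in [4, Section 6], a linear optimal control problem minimizes a linear or quadratic function of the predicted states and inputs, under linear constraints which may couple different prediction steps.

**Theorem 6.1** *Let $f$, $k$ and $M$ be as in Theorem 5.2. Then $f$ is the optimal first input of a linear optimal control problem with horizon $1+\lceil k/m\rceil$ and $M$ constraints. The cost can be chosen linear, or quadratic and strictly convex in the inputs. Under the assumptions of Corollary 5.1, the horizon is bounded independently of $N$, and $M=O(N\log^{d+1}N)$.*

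Proof: Identify $u$ with the first predicted input, and $z$ with the first $k$ entries of the later inputs. Use the constraints (9) and a cost from Theorem 5.1. In the quadratic case, add the squares of the unused entries. □

*Remark 6.1* As in [4], the later inputs are artificial and are never applied to the plant. The horizon equals two whenever $m\ge k$.

## 7 Illustrative Examples

Two families of scalar functions show the limits of any further reduction. For fixed $d$, both satisfy the assumptions of Corollary 5.1.

### 7.1 A Function Requiring Many Auxiliary Variables

Let $d\ge3$ and let $R\ge d$ be an integer. Write $x=(x_1,x_2,y)$ with $y\in\mathbb R^{d-2}$, and put
$$\mathcal X=\{0\le x_2\le2Rx_1,\ x_1\le1,\ \|y\|_\infty\le(2R)^{d-2}\},\qquad P_y(\tau)=\tau^{d-2}+\sum_{a=1}^{d-2}y_a\tau^{a-1}.$$
On the sector $(2j-2)x_1\le x_2\le2jx_1$, for $j=1,\dots,R$, define
$$f(x)=\min\big\{x_2-(2j-2)x_1,\ \ 2jx_1-x_2,\ \ \max\{0,P_y(j)\}\big\}.$$
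This function vanishes where sectors meet, so it is continuous. Each sector splits into at most four regions, with $O(d)$ facets each and integer coefficients at most $(2R)^d$. For fixed $d$, we may thus take $N$ proportional to $R$.

**Proposition 7.1** *Every program (2) with linear cost which recovers this function satisfies $M^{k+1}\ge\binom{R-1}{d-2}$.*

Proof: Write the cost as $c^Tv$ with $v=(u,z)$, and let $V(x)$ be the optimal value, a convex function. By Hoffman's bound [18], the distance to a nonempty polyhedron is at most a constant times the largest constraint violation, the constant depending only on the constraint matrix. Applied to the optimal set, this gives a number $K>0$, independent of $x$, such that
$$|u-f(x)|\le K(c^Tv-V(x))\quad\text{for all feasible }v.$$
Hence $g=KV+f$ is the optimal value for the cost $Kc^Tv+u$. By duality, $g$ is a maximum of affine functions indexed by the basic dual solutions. There are at most $M^{k+1}$ of these.

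For each subset $\mathcal A\subset\{1,\dots,R-1\}$ with $d-2$ elements, choose $y$ so that $P_y(\tau)=\prod_{a\in\mathcal A}(\tau-a-\frac12)$. Then $(0,0,y)\in\mathcal X$. The numbers $P_y(1),\dots,P_y(R)$ are nonzero, and their signs determine $\mathcal A$. It suffices to show that no affine piece of $g$ is active at two of these points.

Suppose otherwise. Then $g(0,0,\cdot)$ is affine on a segment along which some $P_y(j)$ changes sign. Parametrize this segment affinely by $y(\tau)$, with $P_{y(\tau)}(j)=\tau$. For $0\leq\epsilon\le1$, let $g_\epsilon(\tau)$ be the value of $g$ at $(\epsilon,(2j-1)\epsilon,y(\tau))$.

At this point $f$ equals $\min\{\epsilon,\max\{0,\tau\}\}$. For $\epsilon>0$, its slope jumps by one at $\tau=0$. Since $V$ is convex, the slope of $g_\epsilon$ jumps by at least one there. Convexity of $g$ then gives, for a small $\tau>0$ independent of $\epsilon$,
$$g_\epsilon(\tau)+g_\epsilon(-\tau)-2g_\epsilon(0)\ge\tau .$$
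Letting $\epsilon\to0$ contradicts the fact that $g_0$ is affine. □

Thus $M=\Omega(N^{(d-2)/(k+1)})$ for fixed $d$, and $M=N^{1+o(1)}$ requires $k\ge d-3$. For $d=10$, every linear program with one auxiliary variable, including that of [4], needs $\Omega(N^4)$ constraints. Corollary 5.1 gives $O(N\log^{11}N)$ constraints with a bounded number of variables.

### 7.2 A Function Requiring Linearly Many Constraints

Cut $[0,R]\times[0,1]^{d-1}$ into $R\geq 2$ unit cubes, so that one can take $N=d!\,R$. For $\phi\in\mathbb R^{R+1}$, let $f_\phi$ depend on $x_1$ only and interpolate the values $\phi_0,\dots,\phi_R$ linearly. A standard dimension count gives the following bound.

**Proposition 7.2** *For almost every $\phi$, every program (2) with linear or quadratic cost which recovers $f_\phi$ satisfies $(M+k+d+2)(k+d+2)>R$.*

Proof: The left-hand side bounds the number of real coefficients of the program. Consider the programs whose optimal $u$ exists and is unique at each point $(j,0,\dots,0)$, $j=0,\dots,R$. By the Tarski–Seidenberg theorem, the vector of these optimal $u$ is a semialgebraic function of the coefficients. Semialgebraic maps do not increase dimension [19, Section 2.8]. Each of the finitely many pairs $(k,M)$ violating the inequality therefore accounts for a null set of vectors $\phi$. □

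For bounded $k$ and fixed $d$ this gives $M=\Omega(N)$. The number of constraints in Corollary 5.1 is thus optimal up to its logarithmic factor.

## 8 Conclusions

Iterated convex liftings recover any continuous PWA function on a polytopic partition by a linear or a strictly convex quadratic program, with bounds on both variables and constraints. In fixed dimensions and for polynomially conditioned partitions, a bounded number of auxiliary variables gives a number of constraints nearly linear in the number of simplices. For $d\ge5$, a linear program with one auxiliary variable cannot achieve this in general. We do not know whether the dependence on the condition number can be removed, or whether a bound like Proposition 7.1 holds for general quadratic costs.
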